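# A Short Convergence Proof for an Extended Descent Algorithm without Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the global convergence theorem of Chen, Luo, Han and Chen for their descent algorithm without line search. The objective function is bounded below and has a Lipschitz gradient on an open convex set containing the initial level set. Each step after the first is an orthogonal projection of a gradient step, and this bounds the gradient by two consecutive steps. For every value $1/2<\rho<1$ of the algorithm's parameter, it follows that the gradients are square summable, which strengthens the original conclusion $\liminf\|g_k\|=0$. The original statement also admits $\rho=1/2$, where it is false in general. For that value we determine exactly which sequences of step parameters guarantee the conclusion.

**Keywords:** Unconstrained Optimization, Descent Method, Orthogonal Projection, Global Convergence

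## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$. A descent method for the problem

$$\min_{x\in\mathbb R^n}f(x) \tag{1}$$

produces points

$$x_{k+1}=x_k+p_k,\qquad p_k=\alpha_kd_k, \tag{2}$$

from search directions $d_k$ and step lengths $\alpha_k>0$. We write $f_k=f(x_k)$ and $g_k=g(x_k)$, and use the Euclidean norm.

The usual way to find $\alpha_k$ is a line search [1], but several authors have replaced it by an explicit formula. In [2], Sun and Zhang did so for conjugate gradient methods. Other descent methods of this kind are due to Shi and Shen [3] and to Zhou [4]. In [5], Chen, Luo, Han and Chen extended Zhou's method to a family with a parameter $\rho\in[1/2,1)$. Their main result [5, Theorem 3.2] asserts that $\liminf\|g_k\|=0$ under assumptions (H₁) and (H₂) below.

The proof in [5] bounds $\|d_k\|^2$ by a sum over all the gradients computed so far, and derives the convergence of two weighted series. It then argues by contradiction in two cases. The case of bounded step lengths uses a boundedness lemma quoted from [6]. For unbounded step lengths the reader is referred to [4]. We know of no other proof of the theorem. Our description of [4] and [6] relies on the account in [5].

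Here all of these stages are replaced by the inequality

$$\|g_k+L_kp_k\|\le\|p_{k-1}\|,$$

where $L_k$ is the algorithm's estimate of the Lipschitz constant $L$. It holds because the orthogonal projection of a point onto a line is the nearest point of that line. For $\rho>1/2$, the standard decrease estimate makes the steps square summable, and the inequality transfers this property to the gradients. No bound on $d_k$ or $\alpha_k$ is needed, and there are no cases.

The other ingredients are known. The descent estimate (9) is [5, Lemma 3.1], and Lemma 3.2 is a form of the classical descent lemma. Both are proved below. The idea that a short step should make the next direction close to steepest descent underlies Property (∗) of Gilbert and Nocedal [7]. Combining sufficient decrease with a bound on the gradient in terms of steps is the scheme of Attouch, Bolte and Svaiter [8], and a version with two consecutive steps is used by Ochs, Chen, Brox and Pock [9, Section 3.2]. Our contribution is the projection argument that gives such a bound for the algorithm of [5].

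Section 2 recalls the algorithm. Section 3 proves the theorem for $\rho>1/2$ and then treats the more general directions proposed in [5]. Section 4 shows that the statement in [5] needs a correction at $\rho=1/2$: there the conclusion is guaranteed if and only if $\sum(L_k-L/2)=\infty$.

## 2. Extended Descent Algorithm

The assumptions are those of [5].

**(H₁)** $f$ is bounded below on $\mathcal L=\{x: f(x)\le f(x_1)\}$.

**(H₂)** For some open convex set $\mathcal B\supset\mathcal L$ and some $L>0$,

$$\|g(x)-g(y)\|\le L\|x-y\|\qquad(x,y\in\mathcal B). \tag{3}$$

We put $\Delta=f_1-\inf_{\mathcal L}f$.

**Algorithm 2.1** ([5]). Fix $x_1$, a tolerance $\epsilon>0$, and parameters $0<\mu_1<\frac12<\mu_2<1$ and $\frac12\le\rho<1$. For $k=1,2,\dots$, perform the following steps.

*Step 1.* Stop if $\|g_k\|<\epsilon$.

*Step 2.* For $k=1$, take $d_1=-\rho g_1$. For $k\ge2$, take

$$s_k=\frac{\rho\|g_k\|^2}{\rho\|g_k\|^2+(1-\rho)|g_k^{\mathrm T}d_{k-1}|},\qquad t_k=\frac{\alpha_{k-1}}{1+\alpha_{k-1}}\,s_k, \tag{4}$$

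$$d_k=-\rho(1-t_k)g_k-(1-\rho)t_kd_{k-1}. \tag{5}$$

*Step 3.* For $k=1$, choose $\alpha_1>0$ satisfying the Wolfe conditions

$$f(x_1+\alpha_1d_1)-f_1\le\mu_1\alpha_1g_1^{\mathrm T}d_1,\qquad g(x_1+\alpha_1d_1)^{\mathrm T}d_1\ge\mu_2g_1^{\mathrm T}d_1. \tag{6}$$

For $k\ge2$, take

$$\alpha_k=-\frac{g_k^{\mathrm T}d_k}{L_k\|d_k\|^2},\qquad \rho L\le L_k\le\Lambda, \tag{7}$$

where $\Lambda$ is a constant independent of $k$.

*Step 4.* Define $x_{k+1}$ by (2).

**Remark 2.1.** In [5] the upper bound in (7) is written $L_k\le m_kL$ with $\{m_k\}$ bounded, which is the same condition. By an *infinite run* we mean a sequence generated by Steps 2–4 with $g_k\ne0$ for all $k$. This includes every infinite sequence generated with a positive tolerance.

## 3. Global Convergence

**Lemma 3.1.** *In an infinite run, every $\alpha_k$ is well defined and positive, and*

$$\|g_k+L_kp_k\|\le\|p_{k-1}\|\qquad(k\ge2). \tag{8}$$

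**Proof.** We have $\alpha_1>0$. Let $k\ge2$ and suppose that $\alpha_{k-1}>0$. By (5) and (4),

$$-g_k^{\mathrm T}d_k\ge\rho\|g_k\|^2-t_k\Big(\rho\|g_k\|^2+(1-\rho)|g_k^{\mathrm T}d_{k-1}|\Big)=\frac{\rho\|g_k\|^2}{1+\alpha_{k-1}}>0. \tag{9}$$

Hence $d_k\ne0$ and $\alpha_k>0$.

By (7), the vector $-L_kp_k=(g_k^{\mathrm T}d_k)d_k/\|d_k\|^2$ is the point of the line $\mathbb Rd_k$ nearest to $g_k$. By (5), this line also contains

$$g_k+\frac{1-\rho}{\rho}\cdot\frac{t_k}{1-t_k}\,d_{k-1}.$$

Here $(1-\rho)/\rho\le1$, and $0<s_k\le1$ gives $0<t_k/(1-t_k)\le\alpha_{k-1}$. So this second point is within distance $\alpha_{k-1}\|d_{k-1}\|=\|p_{k-1}\|$ of $g_k$, and (8) follows. □

The next lemma is the usual decrease estimate. Since (3) is assumed only on $\mathcal B$, we also check that the step stays in that set.

**Lemma 3.2.** *Assume (H₂). If $x\in\mathcal L$ and $g(x)^{\mathrm T}p=-\lambda\|p\|^2$ with $\lambda\ge L/2$, then*

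$$f(x+p)\le f(x)-(\lambda-L/2)\|p\|^2.$$

**Proof.** Let $0<\tau\le1$ be such that $x+up\in\mathcal B$ for $0\le u<\tau$. By (3),

$$f(x+\tau p)-f(x)=\int_0^\tau g(x+up)^{\mathrm T}p\,du\le-\tau(\lambda-\tau L/2)\|p\|^2\le0,$$

so $x+\tau p\in\mathcal L\subset\mathcal B$. Thus the segment from $x$ to $x+p$ has no first point outside $\mathcal B$. Since $\mathcal B$ is open, it contains the whole segment, and we may take $\tau=1$. □

**Theorem 3.1.** *Assume (H₁) and (H₂), and consider an infinite run of Algorithm 2.1. Suppose that $\rho>1/2$, or more generally that $\delta:=\inf_{k\ge2}(L_k-L/2)>0$. Then*

$$\sum_{k\ge3}\|g_k\|^2\le\frac{(1+\Lambda)^2\Delta}{\delta}. \tag{10}$$

*In particular, $\lim_{k\to\infty}\|g_k\|=0$.*

**Proof.** By (6), $x_2\in\mathcal L$. By (7), $g_k^{\mathrm T}p_k=-L_k\|p_k\|^2$ for $k\ge2$. Applying Lemma 3.2 successively, we find that all $x_k$ lie in $\mathcal L$ and that

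$$\sum_{k\ge2}(L_k-L/2)\|p_k\|^2\le\sum_{k\ge2}(f_k-f_{k+1})\le\Delta. \tag{11}$$

Hence $\sum_{k\ge2}\|p_k\|^2\le\Delta/\delta$. By (8), $\|g_k\|\le\Lambda\|p_k\|+\|p_{k-1}\|$. The triangle inequality in $\ell^2$ now gives (10). □

This completes the proof of the main theorem. The rest of the paper concerns consequences, a generalization and the boundary value of $\rho$.

**Remark 3.1.** Keep the hypotheses of Theorem 3.1. The same proof with finite sums shows that Algorithm 2.1 stops after at most $2+(1+\Lambda)^2\Delta/(\delta\epsilon^2)$ steps. The two series of [5, Theorem 3.1] also converge, because their terms satisfy

$$\frac{\|g_k\|^4}{(1+\alpha_{k-1})^2\sum_{i\le k}\|g_i\|^2}\le\|g_k\|^2,\qquad \frac{\alpha_k\|g_k\|^2}{1+\alpha_{k-1}}\le\frac{\Lambda}{\rho}\|p_k\|^2.$$

The second inequality is obtained by multiplying (9) by $\alpha_k/\rho$.

In [5, Remark 3.1], the direction for $k\ge2$ is generalized to

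$$d_k=-\rho(1-t_k)g_k\pm(1-\rho)t_kd_{k-1},\qquad t_k=\varphi(\alpha_{k-1})s_k. \tag{12}$$

The conditions imposed there imply the following three, which are all we need: $\varphi$ maps $[0,\infty)$ into $[0,1)$, $\varphi(\alpha)\to0$ as $\alpha\to0$, and $\alpha(1-\varphi(\alpha))$ is nondecreasing.

**Theorem 3.2.** *Assume (H₁), (H₂) and $\delta>0$, and let $\varphi$ have these three properties. Then every infinite run with the directions (12) satisfies $\sum\|g_k\|^2<\infty$.*

**Proof.** The computation (9) now gives $-g_k^{\mathrm T}d_k\ge\rho(1-\varphi(\alpha_{k-1}))\|g_k\|^2>0$. So $\alpha_k>0$, and (11) holds as before.

Choose $a>0$ with $\varphi\le1/3$ on $(0,a]$, and put $C=1/[a(1-\varphi(a))]$. For $\alpha\ge a$ we have $1/(1-\varphi(\alpha))\le C\alpha$. Therefore

$$\frac{t_k}{1-t_k}\le\frac{\varphi(\alpha_{k-1})}{1-\varphi(\alpha_{k-1})}\le\frac12+C\alpha_{k-1}.$$

For either sign in (12), the projection argument of Lemma 3.1 yields

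$$\|g_k\|\le e_k+\tfrac12\|d_{k-1}\|,\qquad e_k:=\Lambda\|p_k\|+C\|p_{k-1}\|, \tag{13}$$

and $\sum e_k^2<\infty$ by (11). From (12), (13) and $\frac12\le\rho<1$,

$$\|d_k\|\le\rho\|g_k\|+(1-\rho)\|d_{k-1}\|\le e_k+\tfrac34\|d_{k-1}\|.$$

By convexity of the square, $\|d_k\|^2\le4e_k^2+\frac34\|d_{k-1}\|^2$. Summation gives $\sum_{k=2}^N\|d_k\|^2\le16\sum_{k\ge2}e_k^2+3\|d_1\|^2$ for every $N$. The assertion now follows from (13). □

## 4. The Boundary Case ρ = 1/2

The statement of [5, Theorem 3.2] allows $\rho=1/2$. However, the decrease estimates (19) and (21) of that paper contain the factor $2\rho-1$, which then vanishes. The statement itself fails in this case.

**Example 4.1.** Take $f(x)=x^2/2$ on $\mathbb R$, $L=1$, $\rho=1/2$, $L_k=1/2$ and $x_1=1$. The step length $\alpha_1=1$ satisfies (6) and gives $x_2=1/2$. In one dimension, (7) gives $p_k=-g_k/L_k$, so $x_{k+1}=-x_k$ for $k\ge2$. Thus $|g_k|=1/2$ for all $k\ge2$, and the algorithm never stops if $\epsilon\le1/2$.

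The next theorem identifies all the sequences $\{L_k\}$ for which the original conclusion is guaranteed.

**Theorem 4.1.** *Let $\rho=1/2$ and $L/2\le L_k\le\Lambda$ for $k\ge2$.*

*(a) If $\sum(L_k-L/2)=\infty$, then under (H₁) and (H₂) every infinite run of Algorithm 2.1 satisfies $\liminf\|g_k\|=0$.*

*(b) If $\sum(L_k-L/2)<\infty$, there are a convex function on $\mathbb R$ satisfying (H₁) and (H₂), and an infinite run with these $L_k$, for which $\inf_k|g_k|>0$.*

**Proof.** (a) The proof of (11) and of $x_k\in\mathcal L$ did not use $\delta>0$. Lemma 3.2 with $x=x_k$, $p=-g_k/L$ and $\lambda=L$ gives $\|g_k\|^2\le2L\Delta$. Since $\|p_k\|\le\|g_k\|/L_k$ for $k\ge2$, the steps are bounded as well. By (4) and (5),

$$-2(1+\alpha_{k-1})d_k=g_k+\alpha_{k-1}(1-s_k)g_k+s_kp_{k-1}.$$

Also $(1-s_k)\|g_k\|^2=s_k|g_k^{\mathrm T}d_{k-1}|\le\|g_k\|\|d_{k-1}\|$. The displayed vector therefore has norm at most $\|g_k\|+2\|p_{k-1}\|$, which is bounded by a constant $M$. By (9) and (7),

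$$\|g_k\|^2\le-2(1+\alpha_{k-1})g_k^{\mathrm T}d_k=2(1+\alpha_{k-1})\|d_k\|\,L_k\|p_k\|\le M\Lambda\|p_k\|.$$

Now (11) gives $\sum(L_k-L/2)\|g_k\|^4<\infty$, which proves (a).

(b) Let $f$ be the Huber function, equal to $Lx^2/2$ for $|x|\le1$ and to $L(|x|-1/2)$ otherwise. It is convex and nonnegative, and $f'$ is bounded and $L$-Lipschitz. For $k\ge2$ the iteration is $x_{k+1}=T_k(x_k)$, where the map $T_k(x)=x-f'(x)/L_k$ is odd and surjective.

Choose $K\ge3$ with $L_k<L$ for all $k\ge K$. Since the maps are odd and surjective, we can choose $x_2>0$ so that $|x_K|=1$, and then none of $x_2,\dots,x_K$ is zero. For $k\ge K$, induction gives

$$|x_{k+1}|=(1-\eta_k)|x_k|\le1,\qquad \eta_k=\frac{2L_k-L}{L_k}\in[0,1).$$

As $\sum\eta_k<\infty$, the product $\prod_{k\ge K}(1-\eta_k)$ is positive. Hence $\inf_{k\ge2}|g_k|>0$.

It remains to reach $x_2$ by a Wolfe step. Take $x_1=-R$ with $R>1$. Then $g_1=-L$ and $d_1=L/2$, and we set $\alpha_1=2(R+x_2)/L$. The second condition in (6) holds because $g_2d_1>0$. The first reads

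$$f(x_2)-L(R-1/2)\le-\mu_1L(R+x_2),$$

and it holds for large $R$ because $\mu_1<1$. □

## 5. Conclusion

Under (H₁) and (H₂), and for $\rho>1/2$, the convergence theorem of [5] follows from one projection inequality and the standard decrease estimate. The argument also gives square summability of the gradients and an $O(\epsilon^{-2})$ bound on the number of iterations. At $\rho=1/2$ the original statement is false in general, and its conclusion is guaranteed precisely when $\sum(L_k-L/2)$ diverges.
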